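# Two-Point Bandit Convex Optimization with Hard Constraints: $\widetilde\Theta(d^3)$ Violated Rounds Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit convex optimization in dimension $d$ with adversarial time-varying constraints, where the loss and the constraint are both observed at only two points per round. We bound the *number* of rounds in which the constraint is violated by more than a tolerance $\varepsilon$. Our algorithm is a Newton method with restarts. With probability $1-\delta$, it has regret $O(\sqrt{dT\log(1/\delta)})$, which is optimal in $d$ and $T$ even without constraints, and it has only $O(d^3\log^6(dT/\varepsilon\delta))$ violated rounds. Its cumulative hard constraint violation is therefore polylogarithmic in $T$. For strongly convex losses the regret improves to $O(d\log T\log(1/\delta))$. We also prove that every two-point learner can be forced into $\widetilde\Omega(d^3\log(1/\varepsilon))$ violated rounds, even with zero losses and affine constraints. For such problems, $O(d\log(1/\varepsilon))$ violated rounds suffice when gradients are observed. Thus two-point feedback costs a factor $d^2$ in feasibility, although it costs only $\sqrt d$ in regret.

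## 1 Introduction

In bandit convex optimization (BCO), a learner makes $T$ decisions in a convex set $\mathcal X\subseteq\mathbb R^d$ against convex losses $f_t$, and sees only a few values of each loss. In the constrained problem, round $t$ also carries a convex requirement $g_t(x)\le0$ that is unknown when the decision is made. The usual measure of infeasibility is the cumulative *hard* violation $V_T=\sum_t[g_t(x_t)]_+$, in which slack in one round cannot offset a violation in another.

Hikima (2023) studied this problem with two-point feedback on $f_t$ and with all of $g_t$ revealed after each round. That paper gives regret $O(d^2\sqrt T)$ and $V_T=O(d^2T^{3/4})$, and asks what can be done when the constraints also have bandit feedback.

Hard constraints are motivated by systems in which each infeasible decision is a failure. For such systems the natural question is how often the learner fails. A bound on $V_T$ answers it poorly, since it permits $V_T/\varepsilon$ violations of size $\varepsilon$, which is vacuous for $\varepsilon=1/T$.

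We address both questions. With two-point feedback on losses and constraints, optimal regret is compatible with a number of violated rounds that is polylogarithmic in $T$ and $1/\varepsilon$. We also determine how this number depends on the dimension, up to logarithmic factors.

### 1.1 Related work

Long-term constraints were introduced by Mahdavi et al. (2012), and the hard metric by Yuan and Lamperski (2018). For adversarial constraints and $O(\sqrt T)$ regret, Guo et al. (2022) obtained $V_T=O(T^{3/4})$, and Sinha and Vaze (2024) obtained $O(\sqrt T\log T)$. Balasundaram et al. (2026) reached $O(T^{1/3})$ in the plane. Sarkar and Sinha (2026) proved $O_d(\sqrt T)$ for convex losses and $O_d(\log T)$ for strongly convex losses. They also showed that algorithms with a weak interval-regret guarantee must have polynomial violation; our regret guarantee concerns the whole horizon only. All of these algorithms observe $g_t$ or its gradient.

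Cao and Liu (2019) treated bandit constraints under the metric that allows cancellation. Hutchinson and Alizadeh (2024, 2025) achieved zero violation for a *fixed* constraint, using multi-point or first-order feedback. With noisy constraint values, polynomial violation is unavoidable in general (Aggarwal, 2026), so we assume exact values.

Two-point feedback is due to Agarwal et al. (2010). Without constraints, its optimal regret is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017). Under strong convexity, $O(d\log T)$ is attainable (Yu et al., 2026; see also Ye, 2026).

**Table 1.** Guarantees under adversarial constraints. $N_T$ counts the violated rounds. Dependence on $\delta$ is suppressed.

| Reference | Feedback on $f_t$ / $g_t$ | Loss | Regret | Violation |
|---|---|---|---|---|
| Hikima (2023) | two-point / full | convex | $O(d^2\sqrt T)$ | $V_T=O(d^2T^{3/4})$ |
| | | str. convex | $O(d^2\log T)$ | $V_T=O(d^2\sqrt{T\log T})$ |
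| Sinha and Vaze (2024) | first-order / first-order | convex | $O(\sqrt T)$ | $V_T=O(\sqrt T\log T)$ |
| Sarkar and Sinha (2026) | first-order / full | convex | $O(\sqrt T)$ | $V_T=O_d(\sqrt T)$ |
| | | str. convex | $O(\log T)$ | $V_T=O_d(\log T)$ |
| **Theorem 1** | two-point / two-point | convex | $O(\sqrt{dT})$ | $N_T,V_T=\widetilde O(d^3)$ |
| **Theorem 2** | two-point / two-point | str. convex | $O(d\log T)$ | $N_T,V_T=\widetilde O(d^3)$ |
| **Theorem 3** | $k$-point / $k$-point | zero | any | $N_T=\widetilde\Omega(d^3/k^2)$ |

### 1.2 Contribution

Our results are the last three rows of Table 1. Under a Slater margin as small as $1/\mathrm{poly}(T)$, they give exact feasibility in all but $\widetilde O(d^3)$ rounds (Corollary 1).

The upper and lower bounds come from the same obstacle. A violated constraint defines a cutting plane, but the learner sees one linear measurement of its normal before the constraint changes. If the plane passes almost through the feasible point, an unbiased gradient step makes almost no progress toward that point. The useful information then lies in the second moment of the measurement. Our algorithm extracts it with an estimator that works at every scale of the unknown normal. Our lower bound shows that an adversary can make this extraction take $\widetilde\Omega(d^3)$ rounds.

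Several ingredients come from earlier work. The update is an online Newton step (Hazan et al., 2007) with estimated curvature, as in Fokkema et al. (2024). Working in a focus region and restarting on negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2017). Halving the weight of the losses plays the role of the exponential Lyapunov function of Sinha and Vaze (2024). The two-scale perturbation is from Duchi et al. (2015).

### 1.3 Organization

Section 2 sets up the problem and the estimators. Section 3 describes the algorithm. Section 4 contains the upper and lower bounds, and Section 5 lists open questions. The probabilistic proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2=x^\top Ax$, and $[z]_+=\max\{z,0\}$. The unit ball is $\mathbb B$, and $\mathbb S$ is the sphere of radius $\sqrt d$. Thus $\mathbb E[uu^\top]=I$ for $u$ uniform on $\mathbb S$. The letter $C$ denotes absolute constants.

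### 2.2 Assumptions

In round $t$, an adversary that has seen all earlier queries fixes $f_t$ and $g_t$. Without seeing them, the learner submits $k$ points $x_{t,1},\dots,x_{t,k}\in\mathcal X$ and observes both functions at these points. Our algorithm uses $k=2$.

**Assumption 1 (Domain).** $\mathcal X$ is compact and convex, has diameter at most $D$, and contains $r\mathbb B$ for a known $r>0$.

**Assumption 2 (Losses).** Each $f_t$ is convex and $F$-Lipschitz on $\mathcal X$.

**Assumption 3 (Constraints).** Each $g_t$ is convex and $G$-Lipschitz on $\mathcal X$. The set $\mathcal X^\star=\{x\in\mathcal X:g_t(x)\le0\text{ for all }t\}$ is nonempty.

### 2.3 Offline problem and performance metrics

Let $x^\star$ minimize $\sum_tf_t$ over $\mathcal X^\star$. We charge the learner for the worst query of each round:

$$R_T=\sum_{t=1}^T\Big(\max_if_t(x_{t,i})-f_t(x^\star)\Big),\qquad V_T=\sum_{t=1}^T\max_i[g_t(x_{t,i})]_+,$$

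$$N_T(\varepsilon)=\#\{t:\max_ig_t(x_{t,i})>\varepsilon\}.$$

Since $g_t\le GD$ on $\mathcal X$,

$$V_T\le GD\,N_T(\varepsilon)+\varepsilon T.\tag{1}$$

In the algorithm and its analysis we rescale so that $D=F=G=1$. We take $T\ge2$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$.

### 2.4 Gradient and curvature estimators

For $s\in\mathbb R$ and $u\in\mathbb S$, define

$$a(s)=\frac{s}{\sqrt{1+s^2}},\qquad\phi(s)=\tfrac12\log(1+s^2),\qquad H(s,u)=\phi(s)(uu^\top-I)+\frac{a(s)^2}{d}uu^\top.$$

The next lemma recovers the direction of a vector, and its outer product, from one measurement. The coefficients stay of constant order however long the vector is.

**Lemma 1.** Let $e$ be a unit vector, $\sigma>0$ and $\nu=\min\{\sigma,1\}$. Let $u$ be uniform on $\mathbb S$ and $s=\sigma\langle e,u\rangle$. Then

$$\mathbb E[a(s)u]=\alpha e,\qquad\mathbb E[H(s,u)]=\beta ee^\top,\qquad\text{where }\ \alpha\ge\frac{\nu}{30},\quad\frac{\nu^2}{30}\le\beta\le\nu^2.$$

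*Proof.* Put $\omega=\langle e,u\rangle$. Symmetry gives the first identity, with $\alpha=\mathbb E[a(s)\omega]$.

For $v=u/\sqrt d$ and any smooth vector field $V$, the divergence theorem on the unit sphere gives
$$\mathbb E[\operatorname{div}V-v^\top(DV)v]=(d-1)\,\mathbb E\langle V,v\rangle.$$
Apply this to $\phi(\sigma\sqrt d\langle e,v\rangle)v_j$ times the $i$th basis vector, for all $i,j$. The result is
$$\mathbb E\big[(d\phi(s)+s\phi'(s))vv^\top-\phi(s)I\big]=\sigma e\,\mathbb E[\phi'(s)u]^\top=\mathbb E[s\phi'(s)]\,ee^\top.$$
Since $s\phi'(s)=a(s)^2$, this is the second identity, with $\beta=\mathbb E[a(s)^2]\le\nu^2$.

Finally, $\mathbb E\omega^2=1$ and $\mathbb E\omega^4\le3$, so the Paley–Zygmund inequality gives $\Pr(|\omega|\ge1/2)\ge3/16$. On this event $|a(s)|\ge\nu/\sqrt5$. Since $a(s)\omega\ge0$ always, both lower bounds follow. ∎

A random base point makes finite differences accurate without smoothness.

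**Lemma 2.** Let $x$ be uniform on a ball of radius $\tau$, and let $\|h\|\le\tau$. If $f$ is convex and 1-Lipschitz on the concentric ball of radius $2\tau$, then
$$\mathbb E\,|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le2d\|h\|^2/\tau.$$

*Proof.* The gradients exist almost surely. By convexity, the quantity inside the absolute value lies between $0$ and $\langle\nabla f(x+h)-\nabla f(x),h\rangle$. The laws of $x$ and $x+h$ are within total variation distance $1-(1-\|h\|/\tau)^d\le d\|h\|/\tau$, and $|\langle\nabla f,h\rangle|\le\|h\|$. ∎

## 3 Proposed Algorithm

Let $\mu\in[0,1]$ be a strong convexity modulus of the losses, with $\mu=0$ in the convex case. Let $\theta>0$ be a sufficiently small absolute constant, and set

$$L=\log\frac{100dT}{\varepsilon\delta},\quad\ell=\log\frac{32}{\delta},\quad\eta=\frac{\theta}{d^2L^4},\quad N_0=\Big\lceil\frac{132dL}{\eta}\Big\rceil,\quad K=4000,$$

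$$\xi=\frac{\varepsilon}{8T},\qquad\tau=\frac{\xi r}{2},\qquad\tau'=\frac{\theta\tau\varepsilon\delta}{48Td^3}.$$

The algorithm runs in epochs $j=0,1,\dots$, and epoch $j$ gives the losses weight $\lambda_j=2^{-j}\lambda_0$. We will choose $\lambda_0$ so that, for all $j$,

$$d\ell\lambda_0\le\theta,\qquad d\ell\lambda_j^2\sum_{i=0}^{T-1}\frac1{1+\lambda_j\mu i/4}\le5\theta\,2^{-j}.\tag{2}$$

The state consists of a center $c_t$, a matrix $A_t$ and a quadratic function $P_t$. Write
$$y_t(x)=A_t^{1/2}(x-c_t),\qquad Q_t(x)=\|y_t(x)\|^2.$$

**Algorithm 1.** At the start of epoch $j$, set $\lambda=\lambda_j$, $c_t=0$, $A_t=I$ and $P_t(x)=1+\|x\|^2$. In round $t$:

1. *(Safeguard.)* If $A_t\not\succeq I/2$, query the origin in all remaining rounds.
2. Draw $v_t\in\mathbb B$ and $u_t\in\mathbb S$ uniformly and independently. Query $x_t=c_t+\tau v_t$ and $x_t'=x_t+\tau'A_t^{-1/2}u_t$.
3. Call the round *active* if $g_t(x_t)>3\varepsilon/4$. Set
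$$\tilde q_t=\frac{f_t(x_t')-f_t(x_t)}{\tau'},\qquad\tilde s_t=-\frac2\varepsilon\cdot\frac{g_t(x_t')-g_t(x_t)}{\tau'}\,\mathbf 1\{\text{active}\}.$$
4. Set
$$\tilde p_t=\lambda\tilde q_t-\eta Ka(\tilde s_t),\qquad\tilde h_t(x)=\eta\,y_t(x)^\top H(\tilde s_t,u_t)\,y_t(x)+\frac{\lambda\mu}4\|x-c_t\|^2.$$
5. Let $c_{t+1}$ minimize
$$\widetilde Q_t(x)=Q_t(x)+\tilde p_t\langle u_t,y_t(x)\rangle+\tilde h_t(x)$$
over $(1-\xi)\mathcal X$. Set $A_{t+1}=\frac12\nabla^2\widetilde Q_t$ and $P_{t+1}=P_t+\tilde h_t$.
6. If $P_{t+1}(c_{t+1})>60$, or if the epoch has had $N_0$ active rounds, declare it *complete* and start the next epoch.

Both queries lie within $2\tau=\xi r$ of $(1-\xi)\mathcal X$, and hence in $\mathcal X$. Since $\|x_t'-x_t\|\le\tau\le\varepsilon/8$, every round counted by $N_T(\varepsilon)$ is active. Also $|\tilde s_t|\le2\sqrt{2d}/\varepsilon$, so $\phi(\tilde s_t)\le L$ and $\eta\|H(\tilde s_t,u_t)\|\le2\eta Ld\le1/2$. Step 5 therefore minimizes a strongly convex quadratic, and

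$$\widetilde Q_t(x)\ge\tfrac12\|y_t(x)\|^2+\tilde p_t\langle u_t,y_t(x)\rangle\ge-d\tilde p_t^2/2.\tag{3}$$

In expectation, an active round moves the center toward the feasible side and contracts the ellipsoid $\{Q_t\le1\}$ along the unknown normal. This contraction is justified only for nearby comparators. The function $P_t$ accumulates the curvature used so far, and $P_t(c_t)$ measures how far the center has drifted from the earlier cuts. We will show that a large drift certifies negative regret, which pays for the restart.

## 4 Theoretical Analysis

Fix an epoch and number its rounds $1,\dots,n$. Time $n+1$ refers to the state after the last update and before any reset. Let $\mathbb E_i$ denote expectation over $u_i$, given the past and $f_i,g_i,x_i$. Define

$$w_i=-\tfrac2\varepsilon\nabla g_i(x_i)\mathbf 1\{\text{active}\},\qquad q_i=\langle\nabla f_i(x_i),A_i^{-1/2}u_i\rangle,\qquad s_i=\langle w_i,A_i^{-1/2}u_i\rangle.$$

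Let $p_i$ and $h_i$ be given by Step 4 with $q_i,s_i$ in place of $\tilde q_i,\tilde s_i$. Apply Lemma 1 to $\sigma_ie=A_i^{-1/2}w_i$ to obtain $\nu_i,\alpha_i,\beta_i$, and put $z_i(x)=\langle w_i,x-c_i\rangle/\sigma_i$. If $w_i=0$, these four quantities are zero. Then $z_i^2\le Q_i$, and

$$l_i(x):=\mathbb E_i[p_i\langle u_i,y_i(x)\rangle]=\lambda\langle\nabla f_i(x_i),x-c_i\rangle-\eta K\alpha_iz_i(x),$$

$$\mathbb E_i[h_i(x)]=\eta\beta_iz_i(x)^2+\tfrac{\lambda\mu}4\|x-c_i\|^2.$$

The noiseless counterpart of $P_t$ is
$$B_t(x)=1+\|x\|^2+\sum_{i<t}\mathbb E_i[h_i(x)].$$
It is nondecreasing in $t$. Put $\bar A_t=\frac12\nabla^2B_t$, and note that $A_t=\frac12\nabla^2P_t$.

**Lemma 3.** Suppose $|P_t-B_t|\le B_t/4$ on $\mathbb R^d$. Then $A_t\succeq\frac34\bar A_t\succeq\frac34I$, and $P_t(c_t)\le2P_t(x)+2Q_t(x)$ for all $x$. If also $t\le n$, then
$$Q_t\le\tfrac52B_t+120\le125B_t.\tag{4}$$

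*Proof.* The matrix inequality follows by letting $\|x\|\to\infty$. Since $P_t\ge0$, we can write $P_t(x)=b+\|x-m\|_{A_t}^2$ with $b\ge0$. The triangle inequality gives both $P_t(c_t)\le2P_t(x)+2Q_t(x)$ and $Q_t(x)\le2P_t(x)+2P_t(c_t)$. For $t\le n$, Step 6 ensures $P_t(c_t)\le60$. ∎

**Lemma 4 (Accuracy).** Assume (2). With probability at least $1-\delta$, the following holds in every epoch $j\le\log_2T$. The safeguard is not triggered, and for all $t\le n+1$ and $x\in\mathbb R^d$:

- (a) $|P_t(x)-B_t(x)|\le B_t(x)/4$;
- (b) $\big|\sum_{i<t}\big(\tilde p_i\langle u_i,y_i(x)\rangle-l_i(x)\big)\big|\le B_t(x)/4$;
- (c) $d\sum_{i<t}\tilde p_i^2\le2$.

The proof is in Appendix B. The rest of the upper bound is deterministic on this event. Put $x^\circ=(1-\xi)x^\star$ and

$$\rho_i=\langle\nabla f_i(x_i),c_i-x^\circ\rangle-\tfrac\mu2\|c_i-x^\circ\|^2\ \ge-2.$$

By convexity (strong convexity if $\mu>0$) and the Lipschitz property, the regret of round $i$ is at most $\rho_i+\xi+3\tau\le\rho_i+1/T$.

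**Lemma 5 (Epoch inequality).** On the event of Lemma 4, every epoch $j\le\log_2T$ satisfies $\lambda\sum_{i\le n}\rho_i\le4$. If the epoch is complete, then $\lambda\sum_{i\le n}\rho_i\le-8$.

*Proof.* Write $Q,P,B$ for the functions at time $n+1$, and put $W=Q+B$.

**Part (i): a convex surrogate.** The function $e_i=\widetilde Q_i-Q_{i+1}$ is the tangent plane of $\widetilde Q_i$ at $c_{i+1}$. Optimality of $c_{i+1}$ and (3) give

$$e_i(x)\ge\widetilde Q_i(c_{i+1})\ge-d\tilde p_i^2/2\qquad\text{for }x\in(1-\xi)\mathcal X.\tag{5}$$

Telescoping yields
$$Q(x)=\|x\|^2+\sum_{i\le n}\big(\tilde p_i\langle u_i,y_i(x)\rangle+\tilde h_i(x)-e_i(x)\big).$$

Let $\psi(z)=z^2$ for $|z|\le30$, and $\psi(z)=60|z|-900$ otherwise. Define the convex function

$$\Phi(x)=1+2\|x\|^2+\sum_{i\le n}\Big(l_i(x)+2\eta\beta_i\psi(z_i(x))+\tfrac{\lambda\mu}2\|x-c_i\|^2-e_i(x)\Big).$$

Suppose $W(x)\le250$. Then (4) gives $z_i(x)^2\le Q_i(x)\le745<30^2$ for all $i\le n$. At such a point,
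$$W-\Phi=(P-B)+\sum_{i\le n}\big(\tilde p_i\langle u_i,y_i\rangle-l_i\big).$$
By (a) and (b),

$$\tfrac12W(x)\le\Phi(x)\le\tfrac32W(x)\qquad\text{whenever }W(x)\le250.\tag{6}$$

**Part (ii): distant points.** Since $\widetilde Q_n(c_n)=0$, inequality (5) and (c) give $Q(c_n)\le1$. Also $P(c_n)=P_n(c_n)\le60$, so $B(c_n)\le80$. Thus $W(c_n)\le81$, and $\Phi(c_n)<125$ by (6).

If $W(x)>250$, the segment from $c_n$ to $x$ contains a point where $W=250$. At that point $\Phi\ge125$, so convexity forces $\Phi(x)\ge125$. Therefore

$$\Phi(x)\ge\min\{W(x)/2,\ 125\}\ge0\qquad\text{for all }x\in\mathbb R^d.\tag{7}$$

**Part (iii): the comparator.** In an active round,
$$\langle\nabla g_i(x_i),x^\circ-c_i\rangle\le g_i(x^\circ)-g_i(x_i)+\tau\le\xi-\tfrac34\varepsilon+\tau\le-\tfrac\varepsilon2.$$
Hence $z:=z_i(x^\circ)\ge1/\sigma_i$. Since $\psi(z)\le60z$, Lemma 1 gives
$$-K\alpha_iz+2\beta_i\psi(z)\le(-K/30+120)\nu_iz\le-\nu_i/\sigma_i.$$

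Let $N_-$ be the number of active rounds with $\sigma_i<1$. For these rounds $\nu_i/\sigma_i=1$. Evaluating $\Phi$ at $x^\circ$, and using $\|x^\circ\|\le1$, (5) and (c), we obtain

$$\lambda\sum_{i\le n}\rho_i\le4-\Phi(x^\circ)-\eta N_-.\tag{8}$$

Together with (7), this proves the first claim.

**Part (iv): complete epochs.** Suppose first that $P(c_{n+1})>60$. Lemma 3 gives $W\ge\frac45(Q+P)\ge24$ everywhere. Then $\Phi(x^\circ)\ge12$ by (7), and (8) proves the claim.

Suppose instead that there were $N_0$ active rounds. In an active round,
$$\bar A_{i+1}\succeq\bar A_i+\eta\beta_iw_iw_i^\top/\sigma_i^2,\qquad w_i^\top\bar A_i^{-1}w_i\ge\tfrac34\sigma_i^2.$$
If $\sigma_i\ge1$, then $\beta_i\ge1/30$, so $\log\det\bar A_i$ increases by at least $\log(1+\eta/40)\ge\eta/60$. In no round does it decrease.

On the other hand, $\beta_i\le\sigma_i^2$ and $\|w_i\|\le2/\varepsilon$ give $\bar A_{n+1}\preceq(6T/\varepsilon^2)I$. Thus $\log\det\bar A_{n+1}\le2dL$, and at most $120dL/\eta$ active rounds have $\sigma_i\ge1$. It follows that $\eta N_-\ge12$, and (7) and (8) finish the proof. ∎

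**Lemma 6.** Assume (2). With probability at least $1-\delta$,
$$R_T\le4/\lambda_0+1,\qquad N_T(\varepsilon)\le N_0(1+\log_2T).$$

*Proof.* Work on the event of Lemma 4. If an epoch $j\le\log_2T$ is complete, then $-2T\le-8\cdot2^j/\lambda_0$. Since $\lambda_0\le1$, this gives $2^j\le T/4$. Epoch $\lfloor\log_2T\rfloor$ is therefore never completed. Each epoch has at most $N_0$ active rounds, which bounds $N_T(\varepsilon)$.

If $J$ is the last epoch, Lemma 5 gives
$$\sum_{t=1}^T\rho_t\le\frac{4\cdot2^J-8(2^J-1)}{\lambda_0}\le\frac4{\lambda_0}.$$
The remaining error is at most $1/T$ per round. ∎

### 4.1 Convex loss function case

We state the results in the original units. Here $0<\varepsilon<GD$ and $L=\log(100dTGD/(\varepsilon\delta))$.

**Theorem 1.** Under Assumptions 1–3, run Algorithm 1 with $\mu=0$ and $\lambda_0=\theta/\sqrt{d\ell(T+d\ell)}$. Against every adaptive adversary, with probability at least $1-\delta$,

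$$R_T\le CFD\sqrt{dT\log(1/\delta)},\qquad N_T(\varepsilon)\le Cd^3L^5\log T.$$

*Proof.* We have $d\ell\lambda_0\le\theta$ and $d\ell\lambda_j^2T\le\theta^24^{-j}$, so (2) holds and Lemma 6 applies. This gives the bound on $N_T(\varepsilon)$, and the regret bound when $T\ge d\ell$. When $T<d\ell$, use $R_T\le FDT\le FD\sqrt{d\ell T}$. ∎

**Corollary 1.** Each of the following holds with probability at least $1-\delta$, together with the regret bound of Theorem 1.

1. With $\varepsilon=GD/T$, we have $V_T\le CGD\,d^3\log^6(dT/\delta)$.
2. Suppose some unknown $\bar x\in\mathcal X$ satisfies $g_t(\bar x)\le-\varsigma$ for all $t$, where $\varsigma\in(0,GD]$ is known. Then the learner can keep both queries exactly feasible in all but $Cd^3\log^6(dTGD/(\varsigma\delta))$ rounds.

*Proof.* The first claim follows from (1). For the second, run the algorithm on $g_t+\varepsilon$ with $\varepsilon=\varsigma/T$. The rounds counted by Theorem 1 are then exactly those with $g_t>0$ at a query. The point $(1-1/T)x^\star+\bar x/T$ satisfies the shifted constraints, and its total loss exceeds that of $x^\star$ by at most $FD$. ∎

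### 4.2 Strongly convex loss function case

**Assumption 4.** Each $f_t$ is $\mu_0$-strongly convex on $\mathcal X$, for a known $\mu_0>0$.

**Theorem 2.** Under Assumptions 1–4, run Algorithm 1 with $\mu=\min\{1,\mu_0D/F\}$ and $\lambda_0=\theta\mu/(d\ell(1+\log T))$. Against every adaptive adversary, with probability at least $1-\delta$,

$$R_T\le C\Big(\frac{F^2}{\mu_0}+FD\Big)d\log T\log\frac1\delta,\qquad N_T(\varepsilon)\le Cd^3L^5\log T.$$

*Proof.* The rescaled losses are $\mu$-strongly convex, and $d\ell\lambda_0\le\theta$. The sum in (2) is at most $1+4(1+\log T)/(\lambda_j\mu)$. Its product with $d\ell\lambda_j^2$ is therefore at most $\theta2^{-j}+4\theta2^{-j}$. So (2) holds, and Lemma 6 applies. ∎

### 4.3 Lower bound

The cubic dependence on $d$ is necessary for any constant number of queries, even when there is no regret requirement.

**Theorem 3.** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le k\le d/32$, $0<\varepsilon\le d^{-2}$ and $\mathcal X=\mathbb B$. For every randomized $k$-point learner, there is a randomized adaptive adversary for which

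$$\mathbb E\,N_T(\varepsilon)\ge c\min\Big\{T,\ \frac{d^3\log(1/\varepsilon)}{(k+\log d)^2\log^2d}\Big\}.$$

The adversary uses $f_t\equiv0$ and affine 1-Lipschitz constraints. Some point of $\mathcal X$ satisfies $g_t\le-\varepsilon$ for all $t$.

The proof is in Appendix C. The adversary draws normals that are almost orthogonal to a hidden feasible point, and it stops using any direction that the learner has measured too often.

**Remark 1.** With zero losses and first-order feedback, playing the center of gravity of the uncut region gives $N_T(\varepsilon)=O(d\log(GD/\varepsilon))$. Indeed, each cut removes a constant fraction of the volume (Grünbaum, 1960) and preserves $x^\star+\frac{\varepsilon}{GD}(\mathcal X-x^\star)$. Theorem 3 therefore shows that $d$ directional measurements of changing constraints cannot replace one gradient.

## 5 Conclusion and Future Directions

For long horizons, the minimax number of violated rounds under two-point feedback and adversarial constraints is $d^3$, up to logarithmic factors. It can be attained together with the optimal unconstrained regret, using one matrix square root and one convex quadratic minimization over a scaled copy of $\mathcal X$ per round.

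Several questions remain open. The powers of the logarithms in our bounds do not match. We do not know whether $\widetilde O(d^3/k^2)$ is attainable when $k$ grows polynomially with $d$, or whether an oblivious adversary can force $\widetilde\Omega(d^3)$ violated rounds. Our method also does not cover one-point feedback.

## A Useful inequalities

The next lemma adapts the standard hyperbolic-cosine argument (see Pinelis, 1994) to a growing normalization.

**Lemma 7.** Let $B_1\preceq B_2\preceq\cdots$ be predictable positive definite $m\times m$ matrices, and let $\Delta_i$ be martingale differences. Consider two cases.

- If the $\Delta_i$ are symmetric matrices, put $Z_i=B_i^{-1/2}\Delta_iB_i^{-1/2}$, $S_t=B_t^{-1/2}(\sum_{i<t}\Delta_i)B_t^{-1/2}$ and $b_i=\|\mathbb E_iZ_i^2\|$.
- If the $\Delta_i$ are vectors, put $Z_i=B_i^{-1/2}\Delta_i$, $S_t=B_t^{-1/2}\sum_{i<t}\Delta_i$ and $b_i=\mathbb E_i\|Z_i\|^2$.

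Suppose that $\|Z_i\|\le1/\kappa$ and $\sum_ib_i\le1/(32\kappa)$ almost surely. Then $\Pr(\exists t:\|S_t\|\ge1/8)$ is at most $2me^{-\kappa/16}$ in the matrix case, and at most $2e^{-\kappa/16}$ in the vector case.

*Proof.* The matrix $J=B_{t+1}^{-1/2}B_t^{1/2}$ is a contraction.

In the matrix case, $S_{t+1}=J(S_t+Z_t)J^\top$. Each singular value of $S_{t+1}$ is therefore at most the corresponding one of $S_t+Z_t$. The Golden–Thompson inequality and $\mathbb E_te^{\pm\kappa Z_t}\preceq(1+\kappa^2b_t)I$ give
$$\mathbb E_t\operatorname{tr}\cosh(\kappa S_{t+1})\le e^{2\kappa^2b_t}\operatorname{tr}\cosh(\kappa S_t).$$

In the vector case, $\|S_{t+1}\|\le\|S_t+Z_t\|$. The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$, and $\cosh(\|x\|+1)\le e\cosh\|x\|$. Taylor's theorem gives the same recursion for $\cosh(\kappa\|S_t\|)$.

Multiplying by $\exp(-2\kappa^2\sum_{i<t}b_i)$ yields a nonnegative supermartingale that starts at $m$ or $1$, respectively. If $\|S_t\|\ge1/8$, its value is at least $\frac12e^{\kappa/16}$. Ville's inequality completes the proof. ∎

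We also use two published results.

**Fact 1** (Tropp, 2011). Let $X_i$ be symmetric $d\times d$ martingale differences with $\lambda_{\max}(X_i)\le R$ and $\|\sum_i\mathbb E_iX_i^2\|\le v$ almost surely. Then
$$\Pr\Big(\exists t:\lambda_{\max}\Big(\sum_{i\le t}X_i\Big)\ge x\Big)\le d\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**Fact 2** (see Ledoux, 2001). Let $y$ have a density proportional to $e^{-U}$, with $\nabla^2U\succeq I/2$. Then $\operatorname{Cov}(y)\preceq2I$. Moreover, every 1-Lipschitz function $\varphi$ satisfies $\Pr(|\varphi(y)-\mathbb E\varphi(y)|\ge x)\le2e^{-x^2/4}$.

## B Proof of Lemma 4

In this appendix, $C$ does not depend on $\theta$.

**Finite differences.** Let $\Xi$ be the sum of $|\tilde q_t-q_t|+|\tilde s_t-s_t|$ over all rounds before the safeguard is triggered. Lemma 2, applied conditionally on the past and on $u_t$, gives
$$\mathbb E\,\Xi\le T\cdot\frac{4d^2\tau'}{\tau}\Big(1+\frac2\varepsilon\Big)\le\frac{\theta\delta}{4d}.$$
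Thus $\Xi\le\theta/d$ with probability at least $1-\delta/4$.

**Stopping.** Condition on the history at the start of an epoch $j\le\log_2T$. Call round $i$ of the epoch *regular* if (a) holds at times $1,\dots,i$. Regularity and activity are both determined before $u_i$ is drawn. All sums below run over regular rounds.

Identify a quadratic function of $x$ with its symmetric matrix in the coordinates $(x,1)$, and write $y_i(x)=Y_i(x,1)$. In a regular round, Lemma 3 gives
$$\|Y_iB_i^{-1/2}\|^2\le125,\qquad A_i\succeq\tfrac34\big(1+\lambda\mu(i-1)/4\big)I.$$

**Quadratic noise.** Put $H_i=H(s_i,u_i)$ and $\Delta_i=\eta Y_i^\top(H_i-\mathbb E_iH_i)Y_i$. This is the matrix of $h_i-\mathbb E_ih_i$. Since $\phi(s_i)\le L$,
$$\|H_i\|\le2Ld,\qquad\mathbb E_iH_i^2\preceq\mathbb E_i[8L^2d\,u_iu_i^\top+2L^2I]\preceq10L^2d\,I.$$
Only the at most $N_0$ active rounds contribute. In the notation of Lemma 7,
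$$\|Z_i\|\le C\eta Ld\le C\theta/L,\qquad\sum_ib_i\le C\eta^2L^2dN_0\le C\theta/L.$$
For small $\theta$, Lemma 7 applies with $\kappa=16L$. Except with probability $2(d+1)e^{-L}$,

$$\Big|\sum_{i<t}(h_i-\mathbb E_ih_i)\Big|\le B_t/8\qquad\text{for all }t.\tag{9}$$

**Linear noise.** Now take $\kappa=16(j+\ell)$, which is at most $\min\{16\cdot2^j\ell,\ 48L\}$. We have $|q_i|\le\sqrt{2d}$ and $\mathbb E_iq_i^2\le\frac43(1+\lambda\mu(i-1)/4)^{-1}$. By (2),
$$\sqrt d\,|p_i|\le C(\lambda d+\eta\sqrt d)\le\frac{C\theta}\kappa,\qquad\sum_id\,\mathbb E_ip_i^2\le C\Big(\frac{\theta2^{-j}}\ell+d\eta^2N_0\Big)\le\frac{C\theta}\kappa.$$
Apply Lemma 7 to $\Delta_i=Y_i^\top(p_iu_i-\mathbb E_i[p_iu_i])$. Except with probability $2e^{-j-\ell}$,

$$\Big|\sum_{i<t}(p_i\langle u_i,y_i\rangle-l_i)\Big|\le\sqrt{B_t}/8\le B_t/8\qquad\text{for all }t.\tag{10}$$

Moreover $\kappa dp_i^2\le1$, so $\mathbb E_ie^{\kappa dp_i^2}\le\exp(2\kappa d\,\mathbb E_ip_i^2)$. By Markov's inequality, $d\sum_ip_i^2\le1/2$ except with probability $e^{C\theta-\kappa/2}\le e^{-j-\ell}$.

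**Conclusion.** The failure probabilities above, summed over $j\le\log_2T$, total less than $\delta$. Assume that none of these failures occurs, and that all rounds before $t$ are regular.

The function $a$ is 1-Lipschitz, and $H(\cdot,u)$ is $2d$-Lipschitz in operator norm. Also $\lambda\le1$ and $\eta K\le1$. Hence, for small $\theta$,
$$\sum_{i<t}|\tilde h_i-h_i|\le250d\,\Xi B_t\le B_t/8,\qquad\sum_{i<t}|\tilde p_i-p_i|\,|\langle u_i,y_i\rangle|\le\Xi\sqrt{125dB_t}\le B_t/8,$$
and $d\sum_{i<t}\tilde p_i^2\le1+2d\,\Xi^2\le2$.

Together with (9) and (10), these give (a)–(c) at time $t$. By Lemma 3 the safeguard is not triggered, and round $t$ is regular if it belongs to the epoch. Since $P_1=B_1$, induction on $t$ finishes the proof. ∎

## C Proof of Theorem 3

Put $\kappa=k+\log d$ and $\gamma=d^{-1/2}$. For a small absolute constant $c_1$, let
$$n=\min\Big\{T,\ \Big\lfloor\frac{c_1d^3}{\kappa^2\log d}\Big\rfloor\Big\},\qquad m=\frac{32kn}d.$$
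Throughout, $d$ is large and $o(1)$ refers to $d\to\infty$. We condition on the learner's random seed, so that its strategy is deterministic. The adversary does not use the seed.

### C.1 One stage

We first describe an $n$-round game with queries anywhere in $\mathbb R^d$. The adversary draws $y\sim\mathcal N(0,I)$ and sets $M_1=0$. In round $t$, let $\Pi_t$ be the projector onto the eigenvectors of $M_t$ with eigenvalue below $m$. The adversary draws

$$w_t=\gamma\frac{\Pi_ty}{\|\Pi_ty\|^2}+\chi_t,$$

where $\chi_t$ is a fresh standard Gaussian vector on $\operatorname{range}(\Pi_t)\cap y^\perp$. Thus $\langle w_t,y\rangle=\gamma$. The learner observes $\langle w_t,x_{t,i}\rangle$ for $i\le k$.

After the queries, choose by a fixed rule a $d\times k$ matrix $U_t$ with orthonormal columns in $\operatorname{range}(\Pi_t)$, whose span contains every $\Pi_tx_{t,i}$. Set $M_{t+1}=M_t+U_tU_t^\top$.

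The update acts only on the invariant subspace where $M_t\prec mI$, and $\operatorname{tr}M_t\le kn$. Consequently

$$\|M_t\|\le m+1,\qquad\operatorname{rank}(I-\Pi_t)\le d/32.\tag{11}$$

In particular, $U_t$ exists.

**Lemma 8.** With probability at least $1/4$, all of the following hold: $\|y\|\le2\sqrt d$; $\|w_t\|\le2\sqrt d$ for every $t$; and $\langle w_t,x_{t,1}\rangle\le0$ in at least $n/2$ rounds.

*Proof.* Put $s_t=U_t^\top w_t$. Since $\langle w_t,x_{t,i}\rangle=\langle s_t,U_t^\top x_{t,i}\rangle$, the transcript $s_1,\dots,s_{t-1}$ determines the queries of round $t$, as well as $\Pi_t$ and $U_t$. Define
$$\zeta_t=U_t^\top y,\qquad\Pi_t'=\Pi_t-U_tU_t^\top,\qquad\varrho_t=\|\Pi_t'y\|.$$
Given $y$ and the past,

$$s_t\sim\mathcal N\Big(\frac{\gamma\zeta_t}{\varrho_t^2+\|\zeta_t\|^2},\ \big(I+\zeta_t\zeta_t^\top/\varrho_t^2\big)^{-1}\Big).\tag{12}$$

**Part (i): an ideal process.** Keep the law of $y$ and the rules for the queries, but replace (12) by
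$$s_t\sim\mathcal N(0,\Sigma_t),\qquad\Sigma_t=\big(I+\zeta_t\zeta_t^\top/r_t^2\big)^{-1},\qquad r_t=\max\big\{\sqrt d/4,\ \mathbb E[\varrho_t\mid s_1,\dots,s_{t-1}]\big\}.$$
The expectation is taken in the ideal process, which is thereby defined recursively. Each $r_t$ is a function of the transcript. Hence the ideal posterior of $y$ before round $t$ has density proportional to

$$\exp\Big(-\tfrac12y^\top(I-S_t)y-\tfrac12\sum_{i<t}\Psi\big(\|U_i^\top y\|/r_i\big)\Big),\qquad S_t=\sum_{i<t}r_i^{-2}U_i(I-s_is_i^\top)U_i^\top,$$

where $\Psi(b)=b^2-\log(1+b^2)$. This function is convex and nondecreasing on $[0,\infty)$. The posterior is even, so it has mean zero. It satisfies Fact 2 whenever $S_t\preceq I/2$.

Put $x=6\sqrt{\log d}$. If $S_t\preceq I/2$, then with conditional probability at least $1-6d^{-9}$,

$$\|\zeta_t\|\le\sqrt{2k}+x,\qquad\|(I-\Pi_t')y\|\le\sqrt{d/8}+x,\qquad\big|\varrho_t-\mathbb E[\varrho_t\mid s_1,\dots,s_{t-1}]\big|\le x.\tag{13}$$

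Here we used $\operatorname{rank}(I-\Pi_t')\le d/16$. If also $\|y\|\ge\frac34\sqrt d$, then (13) implies

$$\|\zeta_t\|^2\le72\kappa,\qquad\varrho_t\ge\sqrt d/4,\qquad|\varrho_t-r_t|\le x.\tag{14}$$

Call round $t$ *typical* if (14) holds. This depends only on $y$ and the past.

**Part (ii): all ideal rounds are typical with high probability.** Split $S_t$ as
$$S_t=\sum_{i<t}X_i+\sum_{i<t}r_i^{-2}U_i(I-\Sigma_i)U_i^\top,\qquad X_i=r_i^{-2}U_i(\Sigma_i-s_is_i^\top)U_i^\top.$$

Given $y$, the $X_i$ are martingale differences with $\lambda_{\max}(X_i)\le16/d$. The conditional mean of $(s_is_i^\top)^2$ is $(\operatorname{tr}\Sigma_i)\Sigma_i+2\Sigma_i^2\preceq(k+2)I$. By (11), the predictable variation of the $X_i$ has norm at most
$$256(k+2)(m+1)/d^2\le Cc_1/\log d.$$
For small $c_1$, Fact 1 shows that the first sum stays below $I/4$ with probability $1-o(1)$.

If all rounds before $t$ are typical, then $I-\Sigma_i\preceq(\|\zeta_i\|^2/r_i^2)I$ and (11) bound the second sum by
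$$\frac{256\cdot72\,\kappa(m+1)}{d^2}\,I\preceq I/4.$$

Also $\|y\|\ge\frac34\sqrt d$ with probability $1-o(1)$. The probability that, for some $t$, $S_t\preceq I/2$ holds but (13) fails is at most $6nd^{-9}=o(1)$. Outside these exceptional events, induction on $t$ shows that $S_t\preceq I/2$ and that round $t$ is typical, for every $t\le n$.

In the ideal process, $s_t$ is conditionally symmetric. The number of rounds with $\langle s_t,U_t^\top x_{t,1}\rangle\le0$ therefore stochastically dominates $\mathrm{Bin}(n,1/2)$. Let $\mathcal E$ be the event that this number is at least $n/2$ and that all rounds are typical. Its ideal probability is at least $1/2-o(1)$.

**Part (iii): comparison with the real process.** The real and ideal conditional laws of $s_t$ differ only along $\zeta_t$. In a typical round, both variances in that direction lie between an absolute positive constant and $1$. The variances differ by at most
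$$\frac{\|\zeta_t\|^2\,|\varrho_t-r_t|\,(\varrho_t+r_t)}{\varrho_t^2r_t^2}\le\frac{C\kappa\sqrt{\log d}}{d^{3/2}}.$$
The means differ by at most $C\sqrt\kappa/d^{3/2}$. The Kullback–Leibler divergence between the two laws is thus at most $C\kappa^2\log d/d^3$.

Consider the hybrid process that uses the real law in typical rounds and the ideal law in other rounds. By the chain rule, its divergence from the ideal process is at most $Cc_1$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/10$. The hybrid and real laws coincide on $\mathcal E$, so $\mathcal E$ has real probability at least $2/5-o(1)$.

Finally, with probability $1-o(1)$, the norms of $y$ and of all $\chi_t$ are at most $\frac32\sqrt d$. On $\mathcal E$, the first term of $w_t$ has norm at most $4/d$. The lemma follows. ∎

### C.2 Repeating the stage at smaller scales

Each stage starts with a ball $o+R\mathbb B\subseteq\mathcal X$, initially $\mathbb B$. Play the game above with a fresh $y$, in the coordinates $\hat x=4\sqrt d\,(x-o)/R$, and use the constraints

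$$g_t(x)=\frac R{8d}\Big(\frac\gamma2-\langle w_t,\hat x\rangle\Big).$$

The next ball has center $o'=o+Ry/(4\sqrt d)$ and radius $R'=R/(32d^{3/2})$. There are two exceptions:

- If $\|w_t\|>2\sqrt d$, use $g_t\equiv-1$ in that round.
- If $\|y\|>2\sqrt d$, use $g_t\equiv-1$ throughout the stage and set $o'=o$.

Every constraint is affine and 1-Lipschitz, and the balls are nested. Each nonexceptional constraint has $g_t(o')=-2R'$. Hence all constraints of the stage are at most $-R'$ on the next ball.

On the event of Lemma 8 no exception occurs, and $g_t(x_{t,1})\ge2R'$ in at least $n/2$ rounds. So if $R'\ge\varepsilon$, the stage contributes at least $n/8$ to $\mathbb E\,N_T(\varepsilon)$, whatever the earlier history.

We can run
$$\min\Big\{\Big\lfloor\frac Tn\Big\rfloor,\ \Big\lfloor\frac{\log(1/\varepsilon)}{\log(32d^{3/2})}\Big\rfloor\Big\}$$
stages with $R'\ge\varepsilon$, and both floors are at least $1$. In all later rounds, set $g_t\equiv-1$. The final center satisfies $g_t\le-\varepsilon$ for every $t$. Multiplying the number of stages by $n/8$ gives the stated bound. ∎
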